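# From Stable Noiseless Recovery to the Oracle Property by a Single Convex Program

Claude

*Autonomous unpublished manuscript*

## Summary

We ask whether variable selection can combine convex optimization with the oracle property when covariates outnumber observations. Take any map that recovers sparse vectors from noiseless data and whose Lipschitz constant has a quadratic certificate. We build from it a penalty for which penalized least squares is one explicit convex quadratic program, for every design and response. The solution is exactly the oracle estimator, provided that this estimator is unique, is recovered by the map from its own fitted values, and has nonzero coefficients that are large relative to the remaining scores.

We give three applications. Each needs signals a logarithmic factor stronger than the usual order $(n^{-1}\log d)^{1/2}$. In linear regression, a one-sided restricted eigenvalue condition and a bound on the coefficient norm suffice. For Gaussian designs, with nonzero coefficients drawn from a known law bounded away from zero and infinity, the oracle property extends strictly below the Donoho–Tanner threshold. For suitable laws it holds with barely more observations than nonzero coefficients. In Cox's model, with bounded covariates and relative risks, a restricted eigenvalue condition and sufficient sparsity, one convex penalized partial likelihood has the oracle property without a preliminary estimate.

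*Some key words.* Adaptive LASSO, Convex quadratic program, Duality gap, Oracle property, Phase transition, Proportional hazards model.

## 1 Introduction

The proportional hazards model (Cox, 1972) relates a survival time to covariates $z\in\mathbb R^d$ through the hazard
$$h(t\mid z)=h_0(t)\exp(\beta'z).\tag{1}$$
Suppose that the true vector $\beta_0$ has support $S$ of size $s$. The oracle estimator $\beta^o$ is the fit that uses only the covariates in $S$. Two things are wanted of a selection procedure:

(i) it should behave like $\beta^o$, although $S$ is unknown;

(ii) it should be the solution of a tractable convex problem.

The LASSO (Tibshirani, 1997) meets (ii) but not (i). The SCAD penalty (Fan & Li, 2002) meets (i) at a suitable local minimizer, but its objective is generally not convex. The adaptive LASSO (Zou, 2006; Zhang & Lu, 2007) meets both for fixed $d$, by computing penalty weights from a preliminary estimate. Zhang & Lu note that their preliminary estimate is unavailable when $d>n$ and unstable under strong collinearity.

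Most later work in high dimensions relaxes (ii). It studies local solutions of nonconvex problems (C.-H. Zhang, 2010; Bradic, Fan & Jiang, 2011; Loh & Wainwright, 2017; Feng & Zhang, 2019), or sequences of convex problems (T. Zhang, 2013; Fan, Xue & Zou, 2014). There are good reasons for this. Norm penalties are biased at large signals (Bellec, 2018), and convex penalties can fall short of message passing algorithms (Celentano & Montanari, 2022).

An objective can, however, be convex when its penalty is not. The closest earlier work is the design-dependent penalty of Selesnick (2017), which has this property. Liu, Molstad & Chi (2023) prove error bounds of LASSO order for it. Convex relaxations of best subset selection are another route (Pilanci, Wainwright & El Ghaoui, 2015; Atamtürk & Gómez, 2025).

In this paper we move the preliminary estimator inside the objective. It is applied to the fitted values instead of the response, its intermediate results become optimization variables, and its duality gaps form the penalty. Theorem 1 shows that the resulting problem is convex, and that noiseless recovery alone yields an exact oracle property under noise. Theorem 2 supplies an adaptive LASSO scheme that can be embedded in this way at logarithmic cost.

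Theorems 3–5 give the applications. Theorem 3 needs no irrepresentable condition and no upper bound on sparse eigenvalues. Theorem 4 reaches Gaussian designs on which $L_1$ minimization fails even without noise. It includes cases with $n<2s$, where the objective of SCAD is not convex even on sparse subspaces. Theorem 5 treats Cox's model. The price is a logarithmic factor in signal strength, which the best nonconvex and multistage results avoid under their design conditions.

## 2 Variable Selection Using Penalized Likelihood

Write $\|\cdot\|$ for the Euclidean or operator norm, and $1_A$ for the indicator vector of a set $A$. Maxima, absolute values and inequalities between vectors are componentwise. We minimize
$$\ell(\beta)+P(\beta),\qquad \beta\in B,\tag{2}$$
where $\ell$ is a differentiable convex loss and $B$ is a polyhedron. We assume that a matrix $X$ is given such that
$$\ell(\beta)-\tfrac12\|X\beta\|^2\ \text{ is convex on }B.\tag{3}$$
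The oracle estimator $\beta^o$ minimizes $\ell$ among vectors vanishing off $S$.

*Linear model.* After dividing the data by $\sqrt n$, let $y=X\beta_0+\varepsilon$, where the $\varepsilon_i$ are independent $N(0,\sigma^2/n)$. Take $\ell(\beta)=\frac12\|y-X\beta\|^2$ and $B=\mathbb R^d$. Our penalty will not depend on $y$. Let $\Pi_A$ denote the projection onto the span of the columns $X_j$, $j\in A$.

*Cox's model.* We observe $n$ independent copies $(\tilde T_i,\delta_i,z_i)$ of the follow-up time, the failure indicator and the covariates. Failure and censoring times are independent given $z$. Take
$$\ell(\beta)=-\frac1n\sum_{i=1}^n\delta_i\Big\{\beta'z_i-\log\sum_{k:\tilde T_k\ge\tilde T_i}e^{\beta'z_k}\Big\},\qquad B=\{\beta:\max_i|\beta'z_i|\le M\}.$$
The Hessian $H(\beta)$ is $n^{-1}$ times a sum of covariance matrices of $z$ over risk sets, with probabilities proportional to $e^{\beta'z}$. If $\max_i|\Delta'z_i|\le c$, adding $\Delta$ to $\beta$ changes each probability by a factor of at most $e^{2c}$. Since a variance is a minimal mean squared deviation,
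$$e^{-2c}H(\beta)\preceq H(\beta+\Delta)\preceq e^{2c}H(\beta).\tag{4}$$
Thus (3) holds with $X'X=e^{-2M}H(0)$. Up to scale, this is the matrix factorized at the first Newton step of Zhang & Lu (2007).

## 3 Embedded Adaptive LASSO Estimation

### 3.1 Representable maps

A map $\eta\mapsto D(\eta)$ is *$L$-representable* if there are a polyhedron $\mathcal P$ of triples $(\eta,b,w)$ and a quadratic polynomial $g$ such that:

(a) $g\ge0$ on $\mathcal P$;

(b) for every $\eta$, some point $(\eta,D(\eta),w)$ of $\mathcal P$ has $g=0$;

(c) $g+L\|\eta\|^2-\|b\|^2$ is convex on $\mathcal P$.

The *size* of the representation is its number of variables and constraints.

**Lemma 1.** *An $L$-representable map is $\sqrt L$-Lipschitz. The map $A\eta+c$ is $\|A\|^2$-representable, and $\max(\eta,0)$ is $1$-representable. If $D_1$ and $D_2$ have constants $L_1$ and $L_2$, then $D_2\circ D_1$ has constant $L_1L_2$ and $(D_1,D_2)$ has constant $L_1+L_2$. In both cases the sizes at most add.*

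Hence any finite algorithm made of linear operations and continuous piecewise linear thresholding is representable. Condition (c) is a Lipschitz certificate of the kind used for neural networks by Fazlyab et al. (2019). Replacing optimality conditions by a gap function is classical in complementarity theory (Cottle, Pang & Stone, 1992); see also Gu, Askari & El Ghaoui (2020).

### 3.2 The penalty

Let $D$ be $L$-representable with values in $\mathbb R^d$ and $L>0$. For a tuning parameter $\lambda>0$, put $\theta=8L\lambda$. Define
$$P(\beta)=\frac1{4L}\min_{b,w,u,v}\big\{g(X\beta,b,w)+2u'(u-b+\theta1)+2v'(v+b+\theta1)\big\},\tag{5}$$
subject to
$$(X\beta,b,w)\in\mathcal P,\qquad u\ge\max(0,\ b-\theta1,\ \beta/2),\qquad v\ge\max(0,\ -b-\theta1,\ -\beta/2).\tag{6}$$
The estimator $\hat\beta$ is obtained by minimizing (2) jointly over $(\beta,b,w,u,v)$.

To interpret (5), apply $D$ to the fitted values $X\beta$ and soft-threshold the result at $\theta$, obtaining $\tilde\beta$. The penalty vanishes if every $\beta_j$ lies between $0$ and $2\tilde\beta_j$. As in the adaptive LASSO and the garrote of Breiman (1995), each coefficient is measured against a pilot value. Here the pilot is itself a function of $\beta$.

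### 3.3 Computation and parameter tuning

We now give a specific $D$. Let $W$ be an $L_0$-representable map into $[0,1]^d$, which supplies weights. The constant map $W\equiv1$ has $L_0=0$. Another example is $W_j(\eta)=\max(1-|(A\eta)_j|,0)$, where $A\eta$ is a rescaled ridge estimate. Fix positive numbers $\kappa,m,R$ and an integer $N\ge1$.

1. Set $\omega=W(\eta)$ and $b_0=0$.
2. For $k=1,\dots,N$, put $\mu_k=2^{1-k}R/\sqrt m$ and
$$b_k=\arg\min_b\Big\{\frac3{2\kappa}\|\eta-Xb\|^2+\frac12\|b-b_{k-1}\|^2+\mu_k\sum_j\omega_j|b_j|\Big\}.\tag{7}$$
3. Return $D(\eta)=b_N$.

These are proximal steps (Rockafellar, 1976) for a weighted LASSO, with penalty levels that decrease geometrically as in Xiao & Zhang (2013). The steps are never run on the response. Their optimality conditions define $\mathcal P$ and $g$, which are written out in (A2) and (A3).

For least squares, the joint problem is a convex quadratic program, and so is solvable in polynomial time (Kozlov, Tarasov & Khachiyan, 1979). For Cox's model, it has a smooth convex objective and linear constraints.

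Among the tuning constants, $R$ bounds the coefficient norm, $m$ bounds the squared error of the weights, and $\kappa$ is a lower bound for a restricted eigenvalue. Wrong values can affect accuracy, but they never affect convexity.

## 4 Theoretical Properties of the Estimator

Call $\beta^*$ *decodable* if its nonzero entries are at least $3\theta=24L\lambda$ in absolute value and
$$\|D(X\beta^*)-\beta^*\|_\infty\le\theta/2.$$
This condition involves no noise.

**Theorem 1.** (Transfer principle) *Assume (3), and let $D$ be $L$-representable.*

(i) (Convexity) *Problem (2) with penalty (5) is jointly convex in $(\beta,b,w,u,v)$. For least squares it is a convex quadratic program, for every $X$ and $y$.*

(ii) (Lower bound) *If $\beta^*$ is decodable with support $A$, then $P(\beta^*)=0$ and, for all $\beta$,*
$$P(\beta)\ge\lambda\|\beta_{A^c}\|_1-\tfrac14\|X(\beta-\beta^*)\|^2.\tag{8}$$

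(iii) (Oracle property) *Suppose that $\beta^o\in B$ has support $S$ and is decodable, that $X_S$ has full column rank, and that $\|\nabla\ell(\beta^o)\|_\infty<\lambda$. Then $\beta^o$ is the unique minimizer of (2).*

(iv) (Prediction) *In the linear model, let $d\ge2$, $\max_j\|X_j\|\le1$ and $\lambda=2\sigma(n^{-1}\log d)^{1/2}$. Fix a decodable $\beta^*$ with support $A$. With probability at least $1-1/d$, every minimizer satisfies*
$$\|X(\hat\beta-\beta_0)\|\le4\|\Pi_A\varepsilon\|+5\|X(\beta^*-\beta_0)\|.$$

No restricted eigenvalue condition appears in Theorem 1. If $\beta_0$ itself is decodable, the prediction error in (iv) is at most four times that of the oracle.

The program also tolerates much more noise than the Lipschitz property guarantees for $D$. That property keeps $D(y)$ accurate only for $\sigma$ of order $\theta/\sqrt L$. Part (iv) allows $\sigma$ of order $(\theta/L)(n/\log d)^{1/2}$.

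The order $L\lambda$ in (iii) cannot be improved by any estimator. Take $X=L^{-1/2}I$, $D(\eta)=\sqrt L\eta$ and $y=tX_1$ with $0<t<L\lambda$. The oracle estimators of the empty model and of the model $\{1\}$ are both recovered exactly, and both satisfy the score condition.

It remains to find accurate maps with small $L$. Say that $X$ satisfies $\mathrm{RE}(S,m,\kappa)$ if
$$\|Xx\|^2\ge\kappa\|x\|^2\quad\text{whenever}\quad\|x_{S^c}\|_1\le2\sqrt m\,\|x\|.\tag{9}$$
For $m=s$, this is a version of the restricted eigenvalue condition of Bickel, Ritov & Tsybakov (2009), in the strong form of Bellec, Lecué & Tsybakov (2018). It becomes weaker as $m$ decreases.

**Theorem 2.** (Logarithmic cost) *Let $D$ be the map of Section 3.3.*

(i) *For every $X$, it is $L$-representable with*
$$L=\frac{3N}{2\kappa}+\frac{8R^2L_0}{m}.$$
*The size exceeds that of $W$ by $O(Nd)$.*

(ii) *Suppose that $\mathrm{RE}(S,m,\kappa)$ holds, $\beta$ vanishes off $S$, $\|\beta\|\le R$ and $\|W(X\beta)-1_{S^c}\|^2\le m$. Then $\|D(X\beta)-\beta\|\le2^{-N}R$.*

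Thus the error falls geometrically in $N$, while $L$ grows only linearly. Below we always use this $D$ and this $L$.

## 5 Applications

### 5.1 Fixed designs

**Theorem 3.** *In the linear model, let $d\ge2$, $\max_j\|X_j\|\le1$ and $\|\beta_0\|\le R/2$. Assume $\mathrm{RE}(S,m,\kappa)$ with $m\ge s\ge1$. Take*
$$W\equiv1,\qquad\lambda=2\sigma(n^{-1}\log d)^{1/2},\qquad N=\lceil\log_2(2+\kappa R/\lambda)\rceil,$$
*so that $\theta=12N\lambda/\kappa$.*

(i) *If $\min_{j\in S}|\beta_{0j}|\ge37N\lambda/\kappa$, then $\hat\beta=\beta^o$, with support exactly $S$, with probability at least $1-1/d$.*

(ii) *Suppose instead that $s_1$ nonzero coefficients are smaller than $3\theta$ in absolute value, and that $3\theta\sqrt{s_1}\le R/2$. Then, with probability at least $1-1/d$,*
$$\|X(\hat\beta-\beta_0)\|\le4\|\Pi_S\varepsilon\|+8\theta\sqrt{s_1}.$$

Because (9) is one-sided, the covariates may share strong common factors.

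### 5.2 Gaussian designs beyond the reach of the LASSO

Let $X$ have independent $N(0,1/n)$ entries, with $n/d\to\gamma\in(0,1)$. Let the entries of $\beta_0$ be independent draws from a fixed law $\nu$, with $X$, $\beta_0$ and $\varepsilon$ independent. Suppose that $\nu$ puts mass $1-\rho$ at zero and mass $\rho\in(0,1)$ on $\{1\le|x|\le Q\}$, where $Q<\infty$.

For independent $\xi\sim\nu$ and $Z\sim N(0,1)$, define
$$\gamma^*(\nu)=\max\Big[\rho,\ \sup_{\tau>0}\tau^{-2}E\{\xi-E(\xi\mid\xi+\tau Z)\}^2\Big],$$
$$\gamma_1(\rho)=\min_{\alpha\ge0}\big\{\rho(1+\alpha^2)+(1-\rho)E(|Z|-\alpha)_+^2\big\}.$$
The supremum in $\gamma^*$ is the noiseless recovery threshold of Bayes approximate message passing. The number $\gamma_1$ is the Donoho–Tanner threshold, below which $L_1$ minimization fails to recover $\beta_0$ even from noiseless data (Donoho, Maleki & Montanari, 2009; Amelunxen et al., 2014).

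**Theorem 4.** (i) *Suppose that $\gamma>\gamma^*(\nu)$ and $\sigma^2(\log n)^3/n\to0$. The map $W$ and the tuning constants can be chosen, using only $X$, $\nu$ and $\gamma$, so that (2) is a convex quadratic program of size $O(d\log d)$ and*
$$\Pr(\hat\beta=\beta^o\text{ and }\hat\beta\text{ has support }S)\to1.$$

(ii) *For every such $\nu$, $\gamma^*(\nu)<\gamma_1(\rho)$.*

(iii) *If the logarithms of the nonzero magnitudes are uniform on $[0,\log Q]$, then $\gamma^*(\nu)\to\rho$ as $Q\to\infty$.*

Iterative methods are known to pass the Donoho–Tanner threshold for some coefficient laws; see Khajehnejad et al. (2010) for two-step reweighting. Theorem 4 does so with one convex objective, whose penalty is fixed before the response is seen, and it returns exactly the oracle estimator. By (iii), the ratio $n/s$ can be arbitrarily close to one. For $n<s$, the oracle estimator itself is not unique.

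### 5.3 Cox's model

Let $I=E\{\delta_1 V(\tilde T_1)\}$ be the information matrix, where $V(t)$ is the covariance matrix of $z$ under the weight $1(\tilde T\ge t)e^{\beta_0'z}$. Write $I_S$ for its $S\times S$ block, and put $a_n=\{n^{-1}\log(nd)\}^{1/2}$. The model may change with $n$, but $K$ and $\kappa_0$ below are fixed positive constants.

(A) The covariates do not depend on time, and follow-up ends at time 1. Almost surely $\|z\|_\infty\le K$ and $|\beta_0'z|\le K$. Also $\int_0^1h_0\le K$ and $\Pr(\tilde T\ge1)\ge1/K$.

(B) The matrix $I^{1/2}$ satisfies $\mathrm{RE}(S,m,\kappa_0)$, where $m\ge s\ge1$ and $m^3a_n^2\to0$.

**Theorem 5.** *Assume (A) and (B). Take $M=K+1$, $W\equiv1$, $\kappa=e^{-4M}\kappa_0/2$, $R=n$ and $N=\lceil2\log_2n\rceil$. Suppose that*
$$\lambda/a_n\to\infty,\qquad\min_{j\in S}|\beta_{0j}|/(\lambda\log n)\to\infty.$$
*Then (2) is convex for every data set, and the following hold.*

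(i) (Sparsity) *With probability tending to one, its unique minimizer is $\hat\beta=\beta^o$, whose support is $S$.*

(ii) (Asymptotic normality) *For any sequence of nonrandom nonzero vectors $x\in\mathbb R^S$,*
$$\sqrt n\,x'(\hat\beta-\beta_0)_S\big/(x'I_S^{-1}x)^{1/2}\to N(0,1)\quad\text{in distribution}.$$

## 6 Discussion

The known limitations of convex penalties do not all extend to convex objectives. Any representable method of noiseless recovery gives a convex program that has the oracle property on the vectors it decodes. The signal strength required is proportional to the constant $L$ of that method.

We have not removed the logarithmic factor in Theorems 3–5, and we do not know whether quadratic programs of polynomial size must pay it. Our constants are conservative, and we make no claim about numerical performance. The tuning uses bounds on unknown quantities, and Theorem 4 uses the law $\nu$. In Cox's model the penalty depends on the observed risk sets through $H(0)$. The restriction $m^3a_n^2\to0$ serves only to control the sample information and the oracle estimator, so sharper results on these can be used directly in Theorem 1.

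## Appendix

### A.1 Proof of Lemma 1

Take two points as in (b), and let $(\Delta\eta,\Delta b,\Delta w)$ be their difference. Along the segment joining them, $g$ is a nonnegative quadratic that vanishes at both ends. Its leading coefficient is therefore at most zero, and (c) gives $\|\Delta b\|^2\le L\|\Delta\eta\|^2$.

For an affine map, take its graph and $g=0$. For $\max(\eta,0)$, take $\mathcal P=\{b\ge0,\ b\ge\eta\}$ and $g=2b'(b-\eta)$. Then $g+\|\eta\|^2-\|b\|^2=\|b-\eta\|^2$.

For a composition or a pair, impose both sets of constraints, and use $L_2g_1+g_2$ or $g_1+g_2$, respectively. The function in (c) is then the same combination of the two given convex functions. ∎

### A.2 Proof of Theorem 1

(i) Let $G$ be the expression in braces in (5). It is nonnegative on the polyhedron (6). Every $\beta$ has a feasible extension, and a quadratic that is bounded below on a polyhedron attains its minimum. So $P$ is well defined. We have
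$$G+L\|X\beta\|^2=\{g+L\|X\beta\|^2-\|b\|^2\}+2\|u-b/2\|^2+2\|v+b/2\|^2+2\theta1'(u+v),\tag{A1}$$
which is convex on (6). The joint objective is the sum of (A1) divided by $4L$ and of $\ell-\frac14\|X\beta\|^2$. The latter is convex on $B$ by (3).

(ii) Put $b^*=D(X\beta^*)$, take $w^*$ from (b), and set
$$u^*=\max(b^*-\theta1,0),\qquad v^*=\max(-b^*-\theta1,0).$$
If $\beta_j^*\ge3\theta$, then $u_j^*\ge\beta_j^*-3\theta/2\ge\beta_j^*/2$. Negative entries are treated symmetrically. If $j\notin A$, then $|b_j^*|\le\theta/2$ and $u_j^*=v_j^*=0$. Thus $x^*=(\beta^*,b^*,w^*,u^*,v^*)$ satisfies (6) with $G(x^*)=0$, so $P(\beta^*)=0$.

Let $x=(\beta,b,w,u,v)$ satisfy (6), and put $x_t=x^*+t(x-x^*)$ for $0<t\le1$. At $x_t$, the term $g$ and every coordinate term of $G$ are nonnegative. Keeping only the coordinates outside $A$ gives, as $t\downarrow0$,
$$G(x_t)\ge2t\sum_{j\notin A}\{u_j(\theta-b_j^*)+v_j(\theta+b_j^*)\}-O(t^2)\ge\frac{t\theta}2\|\beta_{A^c}\|_1-O(t^2).$$
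The last step uses $u_j+v_j\ge|\beta_j|/2$.

By (A1), the function $\Phi=G/(4L)+\frac14\|X(\beta-\beta^*)\|^2$ is convex on (6), and $\Phi(x^*)=0$. Hence
$$\Phi(x)\ge\lim_{t\downarrow0}\Phi(x_t)/t\ge\frac{\theta}{8L}\|\beta_{A^c}\|_1=\lambda\|\beta_{A^c}\|_1.$$
Minimizing over $(b,w,u,v)$ proves (8).

(iii) Let $\beta\in B$ and $\Delta=\beta-\beta^o$. By (3),
$$\ell(\beta)-\ell(\beta^o)\ge\nabla\ell(\beta^o)'\Delta+\tfrac12\|X\Delta\|^2.$$
The gradient vanishes on $S$. Adding (8), we find that the objective at $\beta$ exceeds that at $\beta^o$ by at least
$$\tfrac14\|X\Delta\|^2+\{\lambda-\|\nabla\ell(\beta^o)\|_\infty\}\|\Delta_{S^c}\|_1.$$
Since $X_S$ has full column rank, this is positive unless $\Delta=0$.

(iv) Each $X_j'(\varepsilon-\Pi_A\varepsilon)$ is centred normal with variance at most $\sigma^2/n$, and it vanishes for $j\in A$. Since $\Pr(|Z|\ge t)\le e^{-t^2/2}$, all of them are smaller than $\lambda$ in absolute value with probability at least $1-1/d$.

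Put $\Delta=\hat\beta-\beta^*$. Comparing the objective at $\hat\beta$ and at $\beta^*$, and using (8), we obtain on this event
$$\tfrac14\|X\Delta\|^2+\lambda\|\Delta_{A^c}\|_1\le(y-X\beta^*)'X\Delta\le\{\|X(\beta_0-\beta^*)\|+\|\Pi_A\varepsilon\|\}\|X\Delta\|+\lambda\|\Delta_{A^c}\|_1.$$
So $\|X\Delta\|\le4\|X(\beta_0-\beta^*)\|+4\|\Pi_A\varepsilon\|$, and the triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 2

(i) Let $(\mathcal P_0,g_0)$ represent $W$. Put $a=3/\kappa$ and $c=4R^2/m$, and define the linear expressions
$$r_k=aX'(\eta-Xb_k)+b_{k-1}-b_k,\qquad b_0=0.$$
The optimality conditions of (7) are $|r_k|\le\mu_k\omega$ and $r_k'b_k=\mu_k\omega'|b_k|$. Introduce vectors $p_k$, and define $\mathcal P$ by
$$(\eta,\omega,w_0)\in\mathcal P_0,\qquad|r_k|\le\mu_k\omega,\qquad|b_k|\le p_k\qquad(k=1,\dots,N),\tag{A2}$$
with output $b=b_N$. Define $g$ by
$$\frac g2=cg_0+\sum_{k=1}^N\big\{\mu_k\omega'p_k-r_k'b_k+2^{-k-2}(\|p_k\|^2-\|b_k\|^2)\big\}.\tag{A3}$$
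Then $g\ge0$ on $\mathcal P$, and $g=0$ at the true iterates with $p_k=|b_k|$. This proves (a) and (b).

For (c), telescoping gives
$$-\sum_kr_k'b_k=a\sum_k\|Xb_k-\eta/2\|^2-\frac{aN}4\|\eta\|^2+\frac12\|b_N\|^2+\frac12\sum_k\|b_k-b_{k-1}\|^2.$$
Completing the square gives
$$\mu_k\omega'p_k+2^{-k-2}\|p_k\|^2=2^{-k-2}\|p_k+4R\omega/\sqrt m\|^2-2^{-k}c\|\omega\|^2.$$
Since $L/2=aN/4+cL_0$, it follows that
$$\begin{aligned}\tfrac12(g+L\|\eta\|^2-\|b_N\|^2)={}&c\,(g_0+L_0\|\eta\|^2-\|\omega\|^2)+2^{-N}c\|\omega\|^2\\&+a\sum_k\|Xb_k-\eta/2\|^2+\sum_k2^{-k-2}\|p_k+4R\omega/\sqrt m\|^2\\&+\Big\{\tfrac12\sum_k\|b_k-b_{k-1}\|^2-\sum_k2^{-k-2}\|b_k\|^2\Big\}.\end{aligned}$$
The first two lines on the right are convex on $\mathcal P$. The last line is a quadratic form. It is nonnegative, and hence convex, because $\|b_k\|^2\le k\sum_i\|b_i-b_{i-1}\|^2$ and $\sum_kk2^{-k}\le2$.

(ii) Let $\eta=X\beta$ and $e_k=b_k-\beta$. We show by induction that $\|e_k\|\le2^{-k}R$, which holds for $k=0$. The optimality conditions and the Cauchy–Schwarz inequality give
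$$r_k'e_k\ge\mu_k\omega'(|b_k|-|\beta|)\ge\mu_k\big\{\|(e_k)_{S^c}\|_1-\|\omega-1_{S^c}\|\,\|e_k\|\big\}.$$
Also $r_k'e_k=-a\|Xe_k\|^2+e_{k-1}'e_k-\|e_k\|^2$. By the induction hypothesis $\|e_{k-1}\|\le\mu_k\sqrt m$. Therefore
$$a\|Xe_k\|^2+\|e_k\|^2+\mu_k\|(e_k)_{S^c}\|_1\le2\mu_k\sqrt m\,\|e_k\|.$$
So $e_k$ lies in the cone of (9), and the left side is at least $(a\kappa+1)\|e_k\|^2=4\|e_k\|^2$. Thus $\|e_k\|\le\mu_k\sqrt m/2=2^{-k}R$. ∎

### A.4 Proof of Theorem 3

Here $\|W-1_{S^c}\|^2=s\le m$ and $2^{-N}R\le\lambda/\kappa\le\theta/2$. By Theorem 2, a vector vanishing off $S$ is decodable if its norm is at most $R$ and its nonzero entries have magnitude at least $3\theta$. Condition (9) also shows that the eigenvalues of $X_S'X_S$ are at least $\kappa$, and that $\kappa\le1$.

(i) For $j\in S$, the error $\beta_j^o-\beta_{0j}$ is centred normal with variance at most $\sigma^2/(n\kappa)$. For $j\notin S$, the score $\nabla_j\ell(\beta^o)=-X_j'(\varepsilon-\Pi_S\varepsilon)$ is centred normal with variance at most $\sigma^2/n$. Hence, with probability at least $1-1/d$,
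$$\|\beta^o-\beta_0\|_\infty<\lambda/\kappa,\qquad\|\nabla\ell(\beta^o)\|_\infty<\lambda.$$
On this event $3\theta\le|\beta_j^o|\le2|\beta_{0j}|$ for $j\in S$. So $\beta^o$ is decodable, and Theorem 1(iii) applies.

(ii) Round each of the $s_1$ small coefficients to $0$ or to $3\theta\,\mathrm{sign}(\beta_{0j})$, independently and without bias. The resulting vector $\beta^*$ has $E\|X(\beta^*-\beta_0)\|^2\le9\theta^2s_1/4$. Fix an outcome that satisfies this bound. Its norm is at most $R/2+3\theta\sqrt{s_1}\le R$, so it is decodable, and its support lies in $S$. Now apply Theorem 1(iv). ∎

### A.5 Proof of Theorem 4

(i) *Step 1: the restricted eigenvalue.* We use the following inequality of Gordon (1988). Let $\mathcal K$ be a closed subset of the unit sphere, and let $h$ be a standard normal vector in $\mathbb R^d$. With probability at least $1-e^{-t^2/2}$,
$$\sqrt n\min_{x\in\mathcal K}\|Xx\|\ge\sqrt{n-1}-E\max_{x\in\mathcal K}h'x-t.$$
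Condition on $\beta_0$, take $m=c_0d$, and let $\mathcal K$ be the set of unit vectors in the cone of (9). For $x\in\mathcal K$ and $\alpha>0$,
$$h'x\le\|h_S\|+2\alpha\sqrt m+\|\max(|h|-\alpha1,0)\|.$$
Since $s/d\to\rho$, the expected maximum divided by $\sqrt d$ is at most
$$\sqrt\rho+2\alpha\sqrt{c_0}+\{E(|Z|-\alpha)_+^2\}^{1/2}+o_p(1).$$
As $\gamma>\rho$, we can choose $\alpha$ large and then $c_0$ small so that the limit is below $\sqrt\gamma$. Then $\mathrm{RE}(S,c_0d,\kappa)$ holds with probability tending to one, for a constant $\kappa>0$.

*Step 2: the weights.* Fix $\gamma'\in(\gamma^*,\gamma)$ and put $\tau_0^2=E\xi^2/\gamma$. Given $\tau_i>0$, choose a continuous function $f_i$ with finitely many linear pieces such that
$$\gamma\tau_{i+1}^2:=E\{f_i(\xi+\tau_iZ)-\xi\}^2\le\gamma'\tau_i^2.$$
This is possible because such functions approximate the posterior mean in $L^2$. The $\tau_i$ are positive and tend to zero. Fix $J$ with $\gamma\tau_J^2<c_0$.

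Put $c_i^*=Ef_i'(\xi+\tau_iZ)/\gamma$. Starting from $x^0=0$ and $\zeta^0=\eta$, define
$$x^{i+1}=f_i(x^i+X'\zeta^i),\qquad\zeta^{i+1}=\eta-Xx^{i+1}+c_i^*\zeta^i.$$
For $\eta=X\beta_0$ and fixed $J$, the state evolution theorem states that $\|x^J-\beta_0\|^2/d\to\gamma\tau_J^2$ in probability. See Bayati & Montanari (2011), and Berthier, Montanari & Nguyen (2020) for the version with nonrandom $c_i^*$.

Set $W(\eta)=\max(1-|x^J|,0)$. Each entry of $\beta_0$ is zero or has magnitude at least one, so
$$\|W(X\beta_0)-1_{S^c}\|\le\|x^J-\beta_0\|.$$
The map $W$ is built from a fixed number of affine maps and positive parts, and $\|X\|=O_p(1)$. By Lemma 1 it is representable, with size $O(d)$ and $L_0=O_p(1)$.

*Step 3: the oracle estimator is decodable.* Take
$$R=2Q\sqrt d,\qquad N=\lceil\log_2(12R)\rceil,\qquad\lambda=1/(48L).$$
Then $\theta=1/6$ and $L=O_p(\log n)$, and the program has size $O(d\log d)$. The normal tail bounds of Section A.4, applied conditionally on $X$ and $\beta_0$, give
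$$\|\beta^o-\beta_0\|_\infty+\|\nabla\ell(\beta^o)\|_\infty=O_p\{\sigma(n^{-1}\log d)^{1/2}\}=o_p(1/\log n).$$
By Lemma 1,
$$\|W(X\beta^o)-W(X\beta_0)\|\le\sqrt{L_0}\,\|\Pi_S\varepsilon\|=O_p(\sigma)=o_p(\sqrt d).$$
Hence, with probability tending to one,
$$\|W(X\beta^o)-1_{S^c}\|^2\le m,\qquad\|\beta^o\|\le R,\qquad\min_{j\in S}|\beta_j^o|\ge3\theta,\qquad\|\nabla\ell(\beta^o)\|_\infty<\lambda.$$
Since $2^{-N}R\le\theta/2$, Theorems 2(ii) and 1(iii) give the result.

(ii) The posterior mean has risk no larger than that of any thresholding rule. Let $\alpha$ attain the minimum that defines $\gamma_1$. The derivative of that expression at zero is negative, so $\alpha>0$ and $\gamma_1>\rho$.

Hard thresholding of $\xi+\tau Z$ at $1/2$ has risk $\{\rho+o(1)\}\tau^2$ as $\tau\to0$. So there is $\bar\tau>0$ such that the ratio in the definition of $\gamma^*$ is at most $(\rho+\gamma_1)/2$ for $\tau\le\bar\tau$.

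Let $r(x)$ be the risk of soft thresholding $x+Z$ at $\alpha$. It is even, with $r(0)=E(|Z|-\alpha)_+^2$, $r'(x)=2x\Pr(|x+Z|\le\alpha)$ and $r(\infty)=1+\alpha^2$. For $\tau\ge\bar\tau$, the ratio is therefore at most $\rho r(Q/\bar\tau)+(1-\rho)r(0)<\gamma_1$.

(iii) Now let $r(x)$ be the risk of hard thresholding $x+Z$ at $\alpha$. Given $\epsilon\in(0,1)$, choose $\alpha$ so that $r(0)<\epsilon$. The function $r$ is continuous and tends to one at infinity. So it is bounded, and $r(x)\le1+\epsilon$ unless $|x|$ lies in some interval $[x_1,x_2]\subset(0,\infty)$. For every $\tau$,
$$\Pr(|\xi|/\tau\in[x_1,x_2]\mid\xi\ne0)\le\log(x_2/x_1)/\log Q.$$
Thus $\limsup_{Q\to\infty}\gamma^*\le\rho(1+\epsilon)+\epsilon$. Since $\gamma^*\ge\rho$, letting $\epsilon\to0$ completes the proof. ∎

### A.6 Proof of Theorem 5

Convexity follows from Theorem 1(i).

*Step 1: the sample information.* For $k=0,1,2$, let
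$$S^{(k)}(t)=n^{-1}\sum_i1(\tilde T_i\ge t)z_i^{\otimes k}e^{\beta_0'z_i}.$$
Each entry is an empirical average over a uniformly bounded VC class indexed by $t$. Its maximal deviation from its mean therefore has expectation $O(n^{-1/2})$. The bounded differences inequality and a union bound make the deviation $O_p(a_n)$, uniformly over $t$ and all entries.

Since $ES^{(0)}(t)\ge e^{-K}/K$, the same rate holds for $V_n(t)-V(t)$, where $V_n=S^{(2)}/S^{(0)}-(S^{(1)}/S^{(0)})^{\otimes2}$. Put
$$H=H(\beta_0)=n^{-1}\sum_i\delta_iV_n(\tilde T_i),\qquad\tilde H=\int_0^1V_nS^{(0)}h_0\,dt.$$
We also have $I=\int_0^1V\,ES^{(0)}h_0\,dt$. Using Hoeffding's inequality for $n^{-1}\sum_i\delta_iV(\tilde T_i)$, we obtain
$$\max_{j,k}\big(|H_{jk}-I_{jk}|+|\tilde H_{jk}-I_{jk}|\big)=O_p(a_n).\tag{A4}$$
On the cone of (9), $\|x\|_1\le3\sqrt m\|x\|$. As $ma_n\to0$, with probability tending to one $x'Hx\ge\kappa_0\|x\|^2/2$ on that cone. By (4), $X'X\succeq e^{-4M}H$, so $X$ then satisfies $\mathrm{RE}(S,m,\kappa)$.

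*Step 2: expansion of the oracle estimator.* Let $U=-\nabla\ell(\beta_0)$. For nonrandom $c$, the variable $\sqrt n\,c'U$ is the terminal value of a martingale with predictable variation $c'\tilde Hc$ (Andersen & Gill, 1982). Its jumps are at most $2K\|c\|_1/\sqrt n$. In particular $E\|U_S\|^2=O(s/n)$.

If $\Delta$ vanishes off $S$ and $\|\Delta\|=O\{(s/n)^{1/2}\}$, then $\max_i|\Delta'z_i|=O(s/\sqrt n)\to0$. By (4), for large $n$,
$$\ell(\beta_0+\Delta)-\ell(\beta_0)\ge-\|U_S\|\|\Delta\|+\Delta'H\Delta/4.$$
By convexity and Step 1, $\beta^o$ exists and is unique with probability tending to one. Moreover, for $\Delta=\beta^o-\beta_0$, both $\|\Delta\|^2$ and $\Delta'H\Delta$ are $O_p(s/n)$.

Third derivatives of $\ell$ are averages of third central moments over risk sets, so $|\partial_j\{\Delta'H(\beta)\Delta\}|\le2K\Delta'H(\beta)\Delta$. Taylor's formula, (4) and (A4) give
$$\nabla\ell(\beta^o)=-U+I\Delta+\mathcal R,\qquad\|\mathcal R\|_\infty=O_p(a_n\|\Delta\|_1+s/n)=o_p\{(ns)^{-1/2}\}.\tag{A5}$$
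The last equality uses $s^3a_n^2\to0$.

Let $e_j$ be the $j$th coordinate vector, and extend vectors indexed by $S$ with zeros. Define
$$c_j=I_S^{-1}e_j\quad(j\in S),\qquad c_j=e_j-I_S^{-1}I_{Sj}\quad(j\notin S).$$
The eigenvalues of $I_S$ are at least $\kappa_0$, and $I_{jS}I_S^{-1}I_{Sj}\le I_{jj}\le K^2$. Hence $\|c_j\|_1=O(\sqrt s)$ and $c_j'Ic_j=O(1)$, uniformly in $j$. Multiply (A5) by $c_j'$ and use $\nabla_S\ell(\beta^o)=0$. Uniformly in $j$,
$$\Delta_j=c_j'U+o_p(n^{-1/2})\quad(j\in S),\qquad\nabla_j\ell(\beta^o)=-c_j'U+o_p(n^{-1/2})\quad(j\notin S).$$

A martingale $\mathcal M$ with jumps bounded by $b$ satisfies
$$\Pr(|\mathcal M_1|\ge t,\ \langle\mathcal M\rangle_1\le v)\le2\exp[-t^2/\{2(v+bt)\}]$$
(van de Geer, 1995). For the martingales above, $b=O\{(s/n)^{1/2}\}$, and by (A4) we may take $v$ constant. Let $t$ be a large multiple of $\{\log(nd)\}^{1/2}$. A union bound gives
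$$\|\beta^o-\beta_0\|_\infty+\|\nabla\ell(\beta^o)\|_\infty=O_p(a_n)=o_p(\lambda).$$

*Step 3: conclusion.* We have $\kappa_0\|\beta_0\|^2\le\beta_0'I\beta_0\le K^2$. Also $\theta$ is of order $\lambda\log n$, and $2^{-N}R\le1/n\le\theta/2$ for large $n$. So, with probability tending to one, $\beta^o$ lies in $B$, has norm at most $R$, and has entries of magnitude at least $3\theta$ on $S$. It is then decodable by Theorem 2, and Theorem 1(iii) proves (i).

For (ii), scale $x$ so that $c=I_S^{-1}x$ satisfies $c'Ic=1$. Then $\|c\|_1\le(s/\kappa_0)^{1/2}$, and (A5) gives $\sqrt n\,x'\Delta_S=\sqrt n\,c'U+o_p(1)$. The jumps of this martingale tend to zero uniformly, and its predictable variation tends to one by (A4). The martingale central limit theorem (Andersen & Gill, 1982, Appendix I) and part (i) complete the proof. ∎
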